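# How Long a Context Can One Word Control? A Depth Hierarchy for Random Attention Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bombari and Mondelli showed that one word can change the output of a random attention layer when the context length $n$ is somewhat smaller than the embedding dimension $d$. They also showed that fully connected networks lack this *word sensitivity* (WS) at every fixed depth. This paper determines what depth does for attention. We stack $L$ of their random attention layers, normalizing the tokens after each one. For fixed $L$ and polynomially long contexts, we prove that the smallest WS of a context is, up to a factor $d^{o(1)}$,
$$\min\Big\{1,\ \frac{d^{(L+1)/2}}{n}+\sqrt{\frac dn}\Big\}.$$
The critical length is therefore $d^{(L+1)/2}$, and each layer multiplies it by $\sqrt d$. For independent isotropic tokens, the critical length is instead $d^L$. The lower bounds rest on a lemma showing that spikes of norm almost $\sqrt d$ can be planted undetectably in a sequence of Gaussian matrices, even when they are chosen adaptively.

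## 1 Introduction

A negation or a short instruction can determine how a long document should be read. Bombari and Mondelli [3] quantified the ability of an architecture to register such a change by its word sensitivity: the largest relative change in the output caused by modifying one token. With random weights, they proved that a softmax attention layer has WS $\Omega(1)$ on every context of length $n=O(d/\log^4 d)$. A fully connected network of any fixed depth has WS $O(1/\sqrt n)$.

Their result on attention concerns one layer, and contexts are often much longer than $d$. It is unclear which way depth should act. Repeated averaging could erase the modified word. On the other hand, the tokens that attend to it become copies of it, and could recruit further tokens in the next layer. This leads to the question:

<p align="center"><i>How much context length does one more attention layer buy?</i></p>

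We compose $L$ independent random attention features (RAF) maps, restoring after each one the token norm assumed in [3]. We obtain three results.

- Theorem 1 shows that *every* context with $n\le d^{(L+1)/2-\gamma}$ has WS of constant order, for any fixed $\gamma>0$. It also gives a lower bound for longer contexts.
- Theorem 2 gives a context that attains this lower bound up to a factor $d^{o(1)}$. Hence $L+1$ layers are sensitive on all contexts at lengths where $L$ layers are not.
- Theorem 3 shows that the transition occurs at $n=d^{L+o(1)}$ for independent uniform tokens.

Recruitment does not cascade: on the hardest contexts, a word captures at most $d$ new tokens per layer. The gain comes from the small shift that the captured tokens leave in the mean of the context. Each later layer amplifies this shift by $\sqrt d$.

## 2 Related work

**Word sensitivity.** The RAF model was studied by Fu et al. [8]. Its softmax version and the WS come from [3], which is the closest work. We use two ideas from its proof: finding a direction aligned with many tokens, and making those tokens attend to the modified word. That paper also observes empirically that a perturbation grows along the layers of BERT.

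**Long contexts.** For a fixed soft-attention network, Hahn [9] bounds the influence of one token on another position by $O(1/n)$. Xiang [18] obtains $O((\log n)^{L-1}/n)$ for causal pre-norm networks. The constants in such bounds are exponential in the largest possible score, which is of order $\sqrt d$ here, so they give no information at polynomial lengths. Lipschitz estimates [5] allow all tokens to move, and [6] studies the rescaling of the scores with $n$.

**Deep attention.** Attention-only networks are a standard model of rank collapse [7]. Wu et al. [17] study them with the token normalization used here, up to our stabilizer. The growth of token similarity at initialization is analyzed in [13, 16], and the linear action of attention on Gaussian token distributions in [4]. We need estimates for arbitrary finite contexts, and for a word that depends on all the weights.

**Planting.** Adversarial examples in deep random ReLU networks can be found by a gradient step [2]. We use quiet planting instead, an idea from random constraint satisfaction [1, 10], together with the second moment method for spiked matrices [12, 14]. The additional feature of Lemma B.1 is that each spike may depend arbitrarily on the hidden vectors and on the earlier matrices.

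## 3 Preliminaries

A context is a matrix $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}$, and $|\cdot|$ denotes the Euclidean norm. Throughout, $L$ and $A$ are fixed, $n\le d^A$, and $d\to\infty$. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly in $n$ and in any deterministic context. Constants $C$ do not depend on $n$, $d$ or $X$.

**Assumption 1.** All tokens satisfy $|x_j|=\sqrt d$.

**Deep random attention features.** Let $W_1,\dots,W_L\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. Set $X_0=X$ and
$$X_l=\mathrm{Norm}\left(\mathrm{softmax}\Big(\frac{X_{l-1}W_lX_{l-1}^\top}{\sqrt d}\Big)X_{l-1}\right),\qquad \mathrm{Norm}(y)=\frac{\sqrt d\,y}{\max\{|y|,d^{-1/2}\}},$$
where softmax and Norm act on rows. The argument of Norm is the RAF map of [3], and Norm is RMS normalization with a stabilizer near zero. We write $\varphi_L(X)=X_L$.

Inserting fixed orthogonal value matrices would change none of the results, by rotational invariance.

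**Word sensitivity.** Let $X^i(\Delta)$ be $X$ with $x_i$ replaced by $x_i+\Delta$. Following [3], define
$$\mathcal S_L(X)=\sup_{i\in[n],\ |\Delta|\le\sqrt d}\frac{\|\varphi_L(X^i(\Delta))-\varphi_L(X)\|_F}{\|\varphi_L(X)\|_F}.$$
Our bounds are expressed through
$$\Psi_L=\frac{d^{(L+1)/2}}{n}+\sqrt{\frac dn}.$$

## 4 High WS below the critical length

**Theorem 1.** *Fix $\gamma>0$, and let $X$ be any context satisfying Assumption 1. Then, w.h.p. over the weights,*
$$\mathcal S_L(X)\ge\min\{1/20,\ d^{-\gamma}\Psi_L\}.$$
*In particular, $\mathcal S_L(X)\ge1/20$ if $n\le d^{(L+1)/2-\gamma}$.*

Thus two layers suffice for every context of length almost $d^{3/2}$, and five layers for length almost $d^3$. The position of the modified word can be prescribed in advance. Appendix C contains the proof.

**Proof sketch.** We rescale tokens to unit norm.

*Step 1: Choose the word before the weights.* The direction that attracts attention at a deep layer depends on the word itself. To break this circularity, we draw a random word and then tilt each weight matrix in its favor. Lemma B.1 shows that the tilted weights have almost the original law.

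*Step 2: Wait for a shared direction.* A weak tilt makes the word survive each layer. If a constant fraction of the tokens ever have correlation slightly above $d^{-1/2}$ with one direction, a strong tilt captures all of them.

*Step 3: Reduce to nearly isotropic layers.* If the mean or the top eigenvalue of the tokens is much larger than $1/d$, the next layer creates such a direction (Lemma A.3).

*Step 4: Amplify the mean.* In the remaining case, the first layer captures almost $d$ tokens and shifts the mean by about $d/n$. Attention shrinks isotropic tokens to norm about $d^{-1/2}$, but it preserves a common shift. Normalization then multiplies the shift by $\sqrt d$, and this happens $L-1$ times.

## 5 Low WS above the critical length

**Theorem 2.** *Fix $\gamma>0$, and let $d^{(L+1)/2+\gamma}\le n\le d^A$. There is a context $X$ satisfying Assumption 1 such that, w.h.p. over the weights,*
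$$\mathcal S_L(X)\le d^{o(1)}\Psi_L=o(1).$$

Theorems 1 and 2 give the formula in the abstract. The first term of $\Psi_L$ is a small displacement of all tokens. The second is a large displacement of about $d$ tokens, and it dominates once $n>d^L$.

**Proof sketch.** The context consists of random pairs $\pm x$, so its mean is zero at every layer. We show that its tokens remain well spread (Lemma D.3).

The main danger is that each captured token captures $d$ more. However, all captured tokens are functions of one $d$-dimensional word. A union bound over this word, using Gaussian isoperimetry, limits the total to $d$ new captures per layer. The displacement of the other tokens grows by at most $d^{1/2+o(1)}$ per layer. Appendix D contains the proof.

## 6 Independent tokens

**Theorem 3.** *Fix $\gamma>0$, and let the tokens be independent and uniform on the sphere of radius $\sqrt d$. The following hold w.h.p. over $X$ and the weights.*

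*(i) If $n\le d^{L-\gamma}$, then $\mathcal S_L(X)\ge1/20$.*

*(ii) If $d^{L+\gamma}\le n\le d^A$, then $\mathcal S_L(X)\le d^{L/2+o(1)}/\sqrt n=o(1)$.*

Here the context supplies its own shift, a sample mean of relative size $n^{-1/2}$. After $L-1$ layers it has grown to $d^{(L-1)/2}n^{-1/2}$. The last layer can exploit it once it exceeds $d^{-1/2}$. Appendix E contains the proof.

## 7 Conclusions

In normalized random attention, each layer extends the reach of one word by a factor $\sqrt d$ on the hardest contexts, and by a factor $d$ on independent isotropic ones. This contrasts with fully connected networks, whose WS vanishes with $n$ at every fixed depth [3].

The mechanism uses the normalization of the attention output, and we do not claim the same exponents with residual connections, MLPs or causal masks. As in [3], perturbations range over the embedding space. Growing depth and the subpolynomial factors at the thresholds remain open.

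## A Additional notation and one-layer estimates

**Standard facts** [11, 15]. Let $g$ be a standard Gaussian vector.

- If $f$ is 1-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef+t)\le e^{-t^2/2}$.
- If $\mathbb P(g\in\mathcal A)\ge1/2$, then $\mathbb P(\mathrm{dist}(g,\mathcal A)>t)\le e^{-t^2/2}$. In particular, the previous bound also holds with a median in place of the mean.
- The Poincaré inequality states that $\mathrm{Var}f(g)\le\mathbb E|\nabla f(g)|^2$.
- An $m\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt d$.
- The unit ball of a $k$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^k$.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

**Rescaling.** Set $u_j=x_j/\sqrt d$ and $G_l=\sqrt d\,W_l^\top$, so that $G_l$ is standard Gaussian. Write $\mathrm{av}_k=\frac1n\sum_k$. A *configuration* is a sequence $v=(v_1,\dots,v_n)$ with $|v_k|\le2$. Define
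$$H_v(g)=\mathrm{av}_k\,e^{\langle g,v_k\rangle}v_k,\quad Z_v(g)=\mathrm{av}_k\,e^{\langle g,v_k\rangle},\quad R_v=\max\{|H_v|,Z_v/d\},\quad T_v=H_v/R_v.$$
Layer $l$ maps $v$ to $(T_v(G_lv_j))_j$. Since $|T_v|\le1$, the WS is at least the root mean square change of the rescaled output tokens, for any admissible modification.

Further, let
$$\Sigma_v=\mathrm{av}_k\,v_kv_k^\top,\quad\lambda(v)=\|\Sigma_v\|_{\rm op},\quad\mu(v)=\mathbb EH_v(g)=\mathrm{av}_k\,e^{|v_k|^2/2}v_k,\quad\kappa(v)=\lambda(v)+|\mu(v)|.$$
We drop $v$ from the notation when it is clear. For scalars $t_k$ and configurations $v,\tilde v$,
$$|\mathrm{av}_k\,t_kv_k|\le\sqrt{\lambda(v)}\max_k|t_k|,\tag{A.1}$$
$$|\mu(v)-\mu(\tilde v)|+|\lambda(v)-\lambda(\tilde v)|\le C\,\mathrm{av}_k|v_k-\tilde v_k|.\tag{A.2}$$

Put $s=(\log d)^{2/3}$, so that $e^s=d^{o(1)}$. A probability is *negligible* if it is smaller than every fixed power of $1/d$. The convex set
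$$\mathcal K_v=\{g:\ |g|\le2\sqrt d,\ \max_k|\langle g,v_k\rangle|\le s\}$$
has a complement of negligible Gaussian measure. On $\mathcal K_v$,
$$e^{-s}\Sigma\preceq\nabla H\preceq e^s\Sigma,\qquad R\le e^s\max\{\sqrt\lambda,1/d\}.\tag{A.3}$$
For a unit vector $b$, the Poincaré inequality gives
$$\mathrm{Var}\langle b,H(g)\rangle\le\lambda^2\,\mathbb Ee^{2\max_k|\langle g,v_k\rangle|}\le2e^{2s}\lambda^2.\tag{A.4}$$

Finally, consider two evaluations $(H,Z,R,T)$ and $(\tilde H,\tilde Z,\tilde R,\tilde T)$, and put $h=\tilde H-H$. If $R=|H|\ge\tilde Z/d$, then
$$|\tilde R-R|\le|h|,\qquad\tilde R(\tilde T-T)=h-(\tilde R-R)T,\qquad|\tilde T-T|\le2|h|/R.\tag{A.5}$$
The last bound follows from $R(\tilde T-T)=h-(\tilde R-R)\tilde T$.

**Lemma A.1.** *Suppose $\mathrm{tr}\,\Sigma\ge1/2$ and $\lambda\le d^{-1/2}$. Outside an event of negligible probability, $g^\top\Sigma g\ge1/4$ and $R(g)=|H(g)|\ge e^{-s}/(10\sqrt d)$.*

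*Proof.* The function $|\Sigma^{1/2}g|$ is $d^{-1/4}$-Lipschitz and has second moment at least $1/2$. This gives the first claim.

Since $|H(0)|\le d^{-1/4}$, we may also assume $|\langle g,H(0)\rangle|\le sd^{-1/4}$ and $g\in\mathcal K_v$. Then (A.3) gives
$$2\sqrt d\,|H(g)|\ge\langle g,H(g)\rangle\ge e^{-s}/4-sd^{-1/4}.$$
The resulting bound on $|H(g)|$ exceeds $e^s/d\ge Z(g)/d$. ∎

**Lemma A.2.** *Suppose $v$ consists of unit vectors and $\lambda(v)\le d^{-1/2}$. Let $v_j'=T_v(Gv_j)$, with $G$ standard Gaussian. Then w.h.p. $\lambda(v')\le d^{2+o(1)}\kappa(v)^3$.*

*Proof.* For a unit vector $b$, extend $\langle b,H\rangle$ from $\mathcal K_v$ to an $e^s\lambda$-Lipschitz function $f_b$. The function $Y_b(G)=(\mathrm{av}_jf_b(Gv_j)^2)^{1/2}$ is $e^s\lambda^{3/2}$-Lipschitz in Frobenius norm.

All $Gv_j$ lie in $\mathcal K_v$ w.h.p., so (A.4) and Markov's inequality bound the median of $Y_b$ by $4e^s\kappa$. Hence w.h.p.
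$$Y_b\le4e^s\kappa+2e^s\lambda^{3/2}\sqrt d$$
for all $b$ in a $1/2$-net of the sphere of size $5^d$. Lemma A.1 now gives $\lambda(v')\le d^{1+o(1)}(\kappa^2+d\lambda^3)$. We conclude using $\kappa\ge\lambda\ge1/d$. ∎

**Lemma A.3.** *If $\kappa(v)\ge1/d$, there is a unit vector $b$ such that $|\langle b,T_v(g)\rangle|\ge e^{-5s}\sqrt{\kappa(v)}$ w.h.p., uniformly in $v$.*

*Proof.* On $\mathcal K_v$ we have $R\le e^s\sqrt\kappa$. It therefore suffices to show that $|\langle b,H(g)\rangle|\ge e^{-4s}\kappa$ w.h.p.

If $\lambda\ge e^{-2s}\kappa$, let $b$ be a top eigenvector of $\Sigma$. A line parallel to $b$ meets $\mathcal K_v$ in an interval, on which $\langle b,H\rangle$ has slope at least $e^{-3s}\kappa$. The desired inequality thus fails on a subinterval of length at most $2e^{-s}$. Integrating over these lines proves the claim.

Otherwise $|\mu|\ge\kappa/2$, and we take $b=\mu/|\mu|$. By (A.4) and Chebyshev's inequality, $\mathbb P(\langle b,H(g)\rangle<\kappa/4)\le32e^{-2s}$. ∎

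## B Adaptive planting

Under a law $P$, let $\eta=(\eta_1,\dots,\eta_L)\in(\mathbb R^d)^L$ and $G=(G_1,\dots,G_L)$ be independent standard Gaussians. Let $c_l\in\mathbb R^d$ be any measurable function of $(\eta,G_1,\dots,G_{l-1})$ with $|c_l|\le\rho<1$.

Under a second law $Q$, draw $\eta$ in the same way and then set, successively,
$$G_l=\hat G_l(I-c_lc_l^\top)^{1/2}+\eta_lc_l^\top,\tag{B.1}$$
where the $\hat G_l$ are fresh standard Gaussian matrices.

**Lemma B.1.** *The density $\Lambda=dQ/dP$ satisfies, with expectations under $P$,*
$$\text{(a)}\quad\mathbb E_G(\mathbb E_\eta\Lambda)^2\le(1-\rho^2)^{-L},\qquad\qquad\text{(b)}\quad\mathbb E\Lambda^2\le(1-\rho^2)^{-dL}.$$

*Proof.* Consider one matrix first. Let $\ell(y,c,G)$ be the density of $\hat G(I-cc^\top)^{1/2}+yc^\top$ relative to the standard Gaussian law. If $c$ is fixed and $y$ is standard Gaussian, this matrix is standard Gaussian. Given its value $G$, the vector $y$ is Gaussian with mean $Gc$ and has relative density $\ell(\cdot,c,G)$.

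Given $G$, draw $y$ and $y'$ independently from these conditional laws, with parameters $c$ and $c'$. They are jointly Gaussian, with standard marginals and cross-covariance $\langle c,c'\rangle I$. Mehler's formula for their joint density gives
$$\mathbb E_G\,\ell(y,c,G)\ell(y',c',G)=\sum_{\alpha\in\mathbb N^d}\langle c,c'\rangle^{|\alpha|}\psi_\alpha(y)\psi_\alpha(y'),\tag{B.2}$$
where the $\psi_\alpha$ are the orthonormal Hermite polynomials and $|\alpha|$ is the total degree. By continuity, (B.2) holds for all $y,y',c,c'$.

Now $\Lambda=\ell_1\cdots\ell_L$, with $\ell_l=\ell(\eta_l,c_l,G_l)$. By (B.2),
$$\mathbb E_{G_l}\ell_l^2\le\sum_\alpha\rho^{2|\alpha|}\psi_\alpha(\eta_l)^2.$$
The right side depends only on $\eta_l$ and has mean $(1-\rho^2)^{-d}$. Integrating $G_L,\dots,G_1$ and then $\eta$ proves (b).

For (a), put $\Lambda_l=\mathbb E_{\eta_1,\dots,\eta_l}[\ell_1\cdots\ell_l]$ and $\Lambda_0=1$. Fix $G_{<l}$ and $\eta_{>l}$, and define the tensors
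$$F_k(\eta_l)=\mathbb E_{\eta_{<l}}\big[\ell_1\cdots\ell_{l-1}\,c_l^{\otimes k}\big].$$
They satisfy $|F_k|\le\rho^k\Lambda_{l-1}$. Expand $\Lambda_l^2$ using two independent copies of $\eta_{\le l}$. By (B.2) and Bessel's inequality,
$$\mathbb E_{G_l}\Lambda_l^2=\sum_{k\ge0}\sum_{|\alpha|=k}\big|\mathbb E_{\eta_l}[\psi_\alpha F_k]\big|^2\le\sum_{k\ge0}\mathbb E_{\eta_l}|F_k|^2\le\frac{\mathbb E_{\eta_l}\Lambda_{l-1}^2}{1-\rho^2}.$$
The interchange of sum and expectation is valid, because the series of absolute values is at most $\sum_\alpha\rho^{2|\alpha|}\mathbb E_{\eta_l}\Lambda_{l-1}^2$, which is almost surely finite by induction. Iterating over $l$ proves (a). ∎

## C Proofs for the lower bound

We first define the planted model and list the events that hold in it. Lemma C.1 handles capture, Lemma C.2 the first layer, and Lemmas C.3 and C.4 amplification.

Let $\varepsilon>0$ be small. We write $x\lesssim y$ if $x\le d^{C\varepsilon}y$ for large $d$, with $C$ depending only on $L$. Finitely many such constants occur, and $\varepsilon$ is chosen after all of them. Set
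$$\rho=d^{-\varepsilon},\qquad\tau=d^{-1/2+2\varepsilon},\qquad M=\min\{n,\lfloor d^{1-5\varepsilon}\rfloor\}.$$

**An aligned direction.** As in the proof of [3, Theorem 3], we find a unit vector $b_0$ with $\langle b_0,u_j\rangle>2\tau$ for at least $0.4M$ indices. Take $g$ standard Gaussian in the span of $u_1,\dots,u_M$. For each $j\le M$, the event $\{\langle g,u_j\rangle>1/10,\ |g|\le10\sqrt M\}$ has probability at least $0.4$. Some $g$ therefore belongs to at least $0.4M$ of these events, and we set $b_0=g/|g|$.

**The word.** Fix $i\in[n]$. Let $\bar\eta=\frac1L\sum_l\eta_l$ and $\xi=\bar\eta/|\bar\eta|$, and let $\zeta$ be an independent uniform unit vector. Replace $u_i$ by
$$z=u_i+(\xi+\zeta)/2.$$
This is an admissible modification. The component $\xi$ will attract attention, and $\zeta$ will be used to measure the shift.

Let $v^l$ and $\tilde v^l$ be the original and modified configurations after $l$ layers, computed with the same matrices $G$. Put $D_j^l=\tilde v_j^l-v_j^l$. We use three terms.

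- A configuration is *polarized along* a unit vector $b$ if at least $n/10$ of its tokens have inner product greater than $\tau$ with $b$.
- A configuration is *diffuse* if $\kappa\le d^{-1+5\varepsilon}$.
- Token $j$ is *marked* at layer $l$ if $\langle\xi,\tilde v_j^l\rangle\ge0.4-l/(10L)$.

**The planting.** We apply (B.1) conditionally on $\zeta$, using the first applicable rule below.

1. If $\tilde v^{l-1}$ is polarized along some $b$, set $c_l=\rho b$. For measurability, take the first such $b$ in a fixed dense sequence.
2. If $l=1$, and either $\tilde v^0$ is diffuse or $L=1$, set $c_1=\rho b_0$.
3. Otherwise, set $c_l=d^{-1/2}(\log d)^2\,\xi$.

By Lemma B.1(a), the laws of $(\zeta,G)$ under $P$ and $Q$ are at total variation distance $O(\rho)=o(1)$. Since $\mathcal S_L(X)$ depends only on $G$, it suffices to prove Theorem 1 under $Q$.

**Good events.** The following hold w.h.p. under $Q$, for all layers and tokens.

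**(E1)** We have $|\eta_l|\le2\sqrt d$, $|\bar\eta|=(1+o(1))\sqrt{d/L}$ and $|\langle b_0,z-u_i\rangle|\le\tau$. The pairwise inner products of $u_i,\xi,\zeta$ are $o(1)$.

**(E2)** For all $x,y$ among the vectors $v_j^{l-1},\tilde v_j^{l-1},D_j^{l-1}$, $j\in[n]$,
$$|\langle G_lx,y\rangle-\langle c_l,x\rangle\langle\eta_l,y\rangle|\le s|x||y|.$$

**(E3)** We have $|\langle\xi,v_j^l\rangle|\le\sqrt\rho$ and $\langle\eta_l,\tilde v_j^{l-1}\rangle=\sqrt{d/L}\,(\langle\xi,\tilde v_j^{l-1}\rangle+o(1))$.

**(E4)** We have $|\langle\zeta,v_j^l\rangle|\le s/\sqrt d$, $|\langle\zeta,\mu(v^l)\rangle|\le s|\mu(v^l)|/\sqrt d$ and $G_lv_j^{l-1}\in\mathcal K_{v^{l-1}}$. If $v^{l-1}$ consists of unit vectors and $\lambda(v^{l-1})\le d^{-1/2}$, then the conclusion of Lemma A.1 holds at every $G_lv_j^{l-1}$, and that of Lemma A.2 holds for $v^l$.

**(E5)** Let $l\le L-2$. If $\tilde v^l$ is neither diffuse nor polarized, and at least $9n/10$ of its tokens have unit norm, then $\tilde v^{l+1}$ is polarized.

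Event (E1) follows from Gaussian concentration. Event (E2) follows from (B.1), by conditioning on the past and taking a union bound. Event (E4) depends only on $(\zeta,G)$ and holds w.h.p. under $P$, hence also under $Q$.

For (E3), work first under $P$. There $\xi$ is independent of $v^l$, and $\eta_l-\bar\eta$ is independent of $(\xi,\zeta,G)$, which determines $\tilde v^{l-1}$. The bounds $|\langle\xi,v_j^l\rangle|\le\sqrt\rho$ and $|\langle\eta_l-\bar\eta,\tilde v_j^{l-1}\rangle|\le\sqrt{\rho d}$ therefore fail with total probability at most $Cne^{-\rho d/8}$. By Cauchy–Schwarz and Lemma B.1(b), they fail under $Q$ with probability at most $C\sqrt n\,e^{-\rho d/16+L\rho^2d}=o(1)$. Together with (E1), they give (E3).

For (E5), condition on $(\eta,\zeta,G_{\le l})$, and assume its hypotheses and (E1). Rule 3 applies. At least $7n/10$ tokens have unit norm and satisfy $|\langle\xi,\tilde v_j^l\rangle|\le\tau$. For each of them,
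$$G_{l+1}\tilde v_j^l\sim\mathcal N\big(t\eta_{l+1},(1-t^2)I\big),\qquad|t|\le d^{-1+3\varepsilon}.$$
By Pinsker's inequality, this law is $o(1)$-close in total variation to the standard Gaussian. Lemma A.3 and Markov's inequality give a vector $b$ such that, w.h.p., $|\langle b,\tilde v_j^{l+1}\rangle|>\tau$ for at least $n/2$ indices. Thus $\tilde v^{l+1}$ is polarized along $b$ or $-b$.

The rest of this appendix is deterministic on (E1)–(E5).

**Lemma C.1.** *Every layer has a marked token. Rule 1 marks at least $n/10$ tokens, rule 2 marks at least $0.4M$, and rule 3 keeps marked tokens marked.*

*Proof.* Token $i$ is marked at layer $0$. Suppose some token is marked at layer $l-1$, and let $j$ satisfy
$$\langle c_l,\tilde v_j^{l-1}\rangle\ge(\log d)^2/(4\sqrt d).\tag{C.1}$$
By (E2) and (E3), its score on token $k$ is $t(\langle\xi,\tilde v_k^{l-1}\rangle+o(1))+O(s)$, where $t\ge(\log d)^2/(4\sqrt L)\gg s+\log n$. The $\xi$-coordinate of its softmax average is therefore at least $\max_k\langle\xi,\tilde v_k^{l-1}\rangle-o(1)$.

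For $l\ge2$, normalization divides this average by at most $1$. For $l=1$, the maximum is at least $1/2-o(1)$, the divisor is at most $\sqrt{3/2}+o(1)$, and $1/\sqrt6>0.4$. In both cases $j$ is marked at layer $l$.

Each rule ensures (C.1) for the claimed tokens, so the lemma follows by induction. ∎

A marked token has $|D_j^l|\ge1/4$ by (E3). Hence
$$\mathcal S_L(X)\ge\tfrac14\sqrt{\#\{\text{tokens marked at layer }L\}/n}.\tag{C.2}$$
A configuration with $n/10$ marked tokens is polarized along $\xi$. So, if any of $\tilde v^0,\dots,\tilde v^{L-1}$ is polarized, rule 1 applies at all later layers, and (C.2) gives $\mathcal S_L(X)\ge1/20$.

**From now on, assume that none of $\tilde v^0,\dots,\tilde v^{L-1}$ is polarized.** The choice of $b_0$ then forces $n>d^{1-5\varepsilon}$. If $L\ge2$, then $\tilde v^0$ is diffuse by (E5). Thus rule 2 is used at the first layer and rule 3 afterwards, and (C.2) gives
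$$\mathcal S_L(X)\gtrsim\sqrt{d/n}.\tag{C.3}$$

To obtain the other term of $\Psi_L$, define
$$a_l=\mathrm{av}_j|D_j^l|,\qquad p_l=\mathrm{av}_j\langle\zeta,D_j^l\rangle_+,\qquad q_l=\mathrm{av}_j\langle\zeta,D_j^l\rangle_-,$$
where the subscripts $\pm$ denote positive and negative parts. We call layer $l$ *coherent* if $v^l$ consists of unit vectors and
$$\lambda(v^l)\lesssim1/d,\qquad a_l\lesssim p_l,\qquad q_l\lesssim d^{-1/4}a_l.$$

**Lemma C.2.** *If $L\ge2$, then layer $1$ is coherent, $a_1\gtrsim d/n$, and $|\tilde v_j^1|=1$ for $j\ne i$.*

*Proof.* By (A.2), $\kappa(v^0)\le\kappa(\tilde v^0)+C/n\lesssim1/d$. Event (E4) shows that $v^1$ consists of unit vectors and that $\lambda(v^1)\lesssim1/d$. The marked tokens give $a_1\ge0.1M/n\gtrsim d/n$.

For $j\ne i$, the query $G_1u_j$ is the same in both runs. Let $R_j$ be its original normalizer, and put $t_j=e^{\langle G_1u_j,z\rangle}/(nR_j)$. Then
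$$\tilde H_j/R_j=v_j^1+t_jz+r_j,\qquad|r_j|\le\nu:=10e^{2s}\sqrt d/n,$$
where $r_j$ accounts for removing $u_i$. Note that $\nu=o(1)$ and $\nu+1/n\lesssim d^{-1/2}a_1$.

Let $N_j$ be the norm of this vector. Its $\zeta$-coordinate gives $N_j\ge0.4t_j-o(1)$, and the triangle inequality gives $|N_j-1|\le2t_j+\nu$. Together these imply $N_j\ge(1+t_j)/10$. Since $\tilde Z_j\le e^s+t_jR_j$, we get $|\tilde H_j|>\tilde Z_j/d$. Thus $\tilde v_j^1$ has unit norm, and
$$\tilde v_j^1=f_jz+(v_j^1+r_j)/N_j,\qquad f_j=t_j/N_j\ge0.\tag{C.4}$$

As $|1/N_j-1|\le2f_j+10\nu$, we have
$$|D_j^1|\le4f_j+20\nu,\qquad\langle\zeta,D_j^1\rangle\ge f_j/3-11\nu.$$
Set $f_i=0$ and use $|D_i^1|\le2$. Averaging gives $\mathrm{av}_jf_j\ge a_1/5$, then $p_1\ge a_1/20$ and $q_1\le11\nu+2/n$. ∎

**Lemma C.3.** *Suppose layer $l<L$ is coherent, $a_l\lesssim d^{-1/2}$, and layer $l+1$ uses rule 3. Then*
$$\sqrt d\,a_l\lesssim p_{l+1}\le a_{l+1}\lesssim\sqrt d\,a_l,\qquad q_{l+1}\lesssim d^{1/4}a_l.$$

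*Proof.* Drop the index $l$, use primes for layer $l+1$, and write $G=G_{l+1}$. By (E4) and (A.3), the original normalizers satisfy $d^{-1/2-o(1)}\le R_j=|H_j|\lesssim d^{-1/2}$.

Let $E=\{j:|D_j|>d^{-1/4}\}$. It contains at most $nd^{1/4}a$ indices, so it contributes at most $2d^{1/4}a$ to each of $a'$ and $q'$.

Fix $j\notin E$, and put $w_k=e^{\langle Gv_j,v_k\rangle}$ and $\tilde w_k=e^{\langle G\tilde v_j,\tilde v_k\rangle}$. Under rule 3, the planted term in (E2) is at most $2(\log d)^2|\langle\xi,x\rangle||y|$ in absolute value. Moreover, $|\langle\xi,\tilde v_j\rangle|\le\sqrt\rho+d^{-1/4}$. Consequently
$$e^{-5s}\le w_k,\tilde w_k\le e^{5s},\qquad|\tilde w_k-w_k|\le d^{o(1)}(|D_j|+|D_k|).$$
The second bound uses that the two scores differ by $\langle GD_j,\tilde v_k\rangle+\langle Gv_j,D_k\rangle$. In particular, (A.5) applies, with
$$h_j=\mathrm{av}_k\,\tilde w_kD_k+\mathrm{av}_k(\tilde w_k-w_k)v_k.$$

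Split $\tilde w_k-w_k$ into a part bounded by $d^{o(1)}|D_j|$ and a part bounded by $d^{o(1)}|D_k|$. Applying (A.1) to the first part gives
$$|h_j|\lesssim a+d^{-1/2}|D_j|,\qquad|D_j'|\lesssim\sqrt d\,a+|D_j|.\tag{C.5}$$
This proves $a'\lesssim\sqrt d\,a$.

Next, (E4) gives
$$\langle\zeta,h_j\rangle\ge e^{-5s}p-e^{5s}q-d^{-1/2+o(1)}(a+|D_j|).$$
Combine this with (A.5), (C.5), the bound $|\langle\zeta,v_j'\rangle|\le s/\sqrt d$, and coherence. We obtain
$$\tilde R_j\langle\zeta,D_j'\rangle\ge d^{-\varepsilon}p-d^{-1/2+\varepsilon}|D_j|.\tag{C.6}$$

At least half of the indices satisfy $|D_j|\le2a$, and they lie outside $E$. For them, the right side of (C.6) is at least $d^{-\varepsilon}p/2$, while $\tilde R_j\le R_j+|h_j|\lesssim d^{-1/2}$. Therefore $p'\gtrsim\sqrt d\,a$.

Finally, suppose $j\notin E$ and $\langle\zeta,D_j'\rangle<0$. Then (C.6) forces $a\lesssim d^{-1/2}|D_j|$, so (C.5) gives $|D_j'|\lesssim|D_j|$. These indices contribute $\lesssim a$ to $q'$. ∎

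**Lemma C.4.** *Suppose layer $l<L$ is coherent, $\tilde v^l$ is diffuse, and layer $l+1$ uses rule 3. Then $a_l\lesssim1/d$, so Lemma C.3 applies. Moreover, layer $l+1$ is coherent, and all but $o(n)$ tokens of $\tilde v^{l+1}$ have unit norm.*

*Proof.* In the notation of the previous proof, (E4) gives
$$\langle\zeta,\mu(\tilde v)-\mu(v)\rangle=\mathrm{av}_k\,e^{|\tilde v_k|^2/2}\langle\zeta,D_k\rangle+\mathrm{av}_k\big(e^{|\tilde v_k|^2/2}-e^{1/2}\big)\langle\zeta,v_k\rangle\ge p-e^2q-\frac{Csa}{\sqrt d}.$$
By (E4) and (A.2), we also have $|\langle\zeta,\mu(v)\rangle|\le s(|\mu(\tilde v)|+Ca)/\sqrt d$. Coherence now implies $(1-o(1))p\le2|\mu(\tilde v)|$, and hence $a\lesssim1/d$.

By (A.2), $\kappa(v)\lesssim1/d$. Event (E4) then shows that $v'$ consists of unit vectors and that $\lambda(v')\lesssim1/d$. Lemma C.3 supplies the other two conditions of coherence.

For $j\notin E$, (C.5) gives $|h_j|\lesssim d^{-3/4}$. Thus $|\tilde H_j|\ge R_j/2>\tilde Z_j/d$, and $\tilde v_j'$ has unit norm. The set $E$ has $o(n)$ elements. ∎

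**Proof of Theorem 1.** If $L=1$, then (C.3) suffices, since $d/n\le d^{5\varepsilon}$.

Let $L\ge3$. Starting from Lemma C.2, consider $l=1,\dots,L-2$ in turn. At each step, (E5) shows that $\tilde v^l$ is diffuse, so Lemma C.4 applies. At the end, layer $L-1$ is coherent and $a_{L-1}\lesssim\sqrt d\,a_{L-2}\lesssim d^{-1/2}$. One more use of Lemma C.3 gives
$$\mathcal S_L(X)\ge a_L\gtrsim d^{(L-1)/2}a_1\gtrsim d^{(L+1)/2}/n.\tag{C.7}$$

Let $L=2$. If $a_1\le d^\varepsilon\sqrt{\lambda(v^1)}$, Lemma C.3 gives (C.7) again. Otherwise, consider the indices $j$ with $|\langle\xi,\tilde v_j^1\rangle|\le\tau$. There are at least $4n/5$ of them, and by (E2) their weights $\tilde w_k$ in layer 2 lie in $[e^{-2s},e^{2s}]$. By (C.4) and (A.1),
$$\Big|\tilde H_j-(\mathrm{av}_k\,\tilde w_kf_k)\,z\Big|\le d^{o(1)}\Big(\sqrt{\lambda(v^1)}+\nu+1/n\Big)\le d^{-\varepsilon+o(1)}a_1.$$
The coefficient of $z$ is at least $e^{-2s}a_1/5$. It dominates this error, and it also dominates $\tilde Z_j/d$ because $a_1\ge d^{-1/2}$. Hence $\tilde v_j^2=z/|z|+o(1)$. These tokens are marked, and (C.2) gives $\mathcal S_2(X)\ge1/20$.

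In every case, either $\mathcal S_L(X)\ge1/20$ or $\mathcal S_L(X)\gtrsim\Psi_L$. Taking $\varepsilon$ small in terms of $\gamma$ and $L$ completes the proof. ∎

## D Proofs for the upper bound

Lemma D.1 constructs a well-spread context. Lemma D.2 bounds how many of its queries can be atypical, uniformly over a large family of tests. We use it first to show that the context stays well spread (Lemma D.3), and then to count captured tokens.

A configuration is *balanced* if it consists of pairs $\pm y$ of unit vectors, together with one zero vector when $n$ is odd. Put
$$\Gamma(r,m)=r(d+m)+m\log(en/m).$$
A configuration is *$B$-regular* if
$$d\sum_{j\in S}|Uv_j|^2\le B\,\Gamma(r,|S|)$$
for all $r\in[d]$, all nonempty $S\subseteq[n]$, and all $U\in\mathbb R^{r\times d}$ with $\|U\|_{\rm op}\le1$. Throughout this appendix $n\ge d^{1+\gamma}$. Taking $r=1$ and $S=[n]$ shows that regularity implies $\lambda\le3B/d$.

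**Lemma D.1.** *A balanced configuration built from independent uniform unit vectors is w.h.p. $C$-regular.*

*Proof.* Realize the vectors by normalizing independent Gaussians, all of which have norm at least $\sqrt d/2$ w.h.p. For a matrix $Y$ formed from $m$ of these Gaussians, $\sup_U\|YU^\top\|_F$ is 1-Lipschitz, with mean at most $\sqrt r(\sqrt m+\sqrt d)$.

Apply concentration with deviation $\sqrt{2m\log(en/m)+2d}$, and take a union bound over $r$, $m$ and the subsets. The failure probability is at most $nde^{-d}$. Each Gaussian is used twice in the configuration, which only affects the constant. ∎

**Lemma D.2.** *Let $v$ be $B$-regular with $|v_j|\le1$, and let $r\in[d]$. Let $\mathcal F$ be a family of at most $e^{Brd}$ real 1-Lipschitz functions, with $\mathbb E|f(Gv_j)|\le B\sqrt r$ for all $f$ and $j$. With probability at least $1-ne^{-d}-e^{-d/2}$ over a standard Gaussian $G$,*
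$$\sum_{j\in S}f(Gv_j)^2\le C_B\,\Gamma(r,|S|)\qquad\text{for all }f\in\mathcal F\text{ and all nonempty }S.$$

*Proof.* Fix $f$ and $m$, and let $Y(G)^2=\max_{|S|=m}\sum_{j\in S}f(Gv_j)^2$. By concentration, the variables $t_j=(|f(Gv_j)|-B\sqrt r)_+$ satisfy $\mathbb Ee^{t_j^2/4}\le2$. Jensen's inequality gives
$$\mathbb E\max_{|S|=m}\frac1{4m}\sum_{j\in S}t_j^2\le\log\mathbb E\frac1m\sum_{j=1}^ne^{t_j^2/4}\le\log(2n/m).$$
Thus $\mathbb EY^2\le C_B\Gamma(r,m)$. The closed set
$$\mathcal A=\{G':Y(G')^2\le4\,\mathbb EY^2,\ \|G'\|_{\rm op}\le3\sqrt d\}$$
has measure at least $1/2$.

Apply isoperimetry and a union bound over $f$ and $m$. With the stated probability, $\|G\|_{\rm op}\le3\sqrt d$, and for each $(f,m)$ we can write $G=G'+J$ with $G'\in\mathcal A$ and
$$\|J\|_F^2\le2(B+1)rd,\qquad\|J\|_{\rm op}\le6\sqrt d.$$

For a suitable $C_B$, the matrix $J^\top J/(C_Bd)$ has eigenvalues in $[0,1]$ and trace at most $r$. It is therefore a convex combination of projections of rank at most $r$. Regularity gives $\sum_{j\in S}|Jv_j|^2\le C_BB\,\Gamma(r,m)$ whenever $|S|=m$. We conclude from $|f(Gv_j)|\le|f(G'v_j)|+|Jv_j|$. ∎

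**Lemma D.3.** *Let $v$ be balanced and $B$-regular, and let $v_j'=T_v(Gv_j)$. Then w.h.p. $v'$ is balanced and $C_B$-regular. Moreover, $Gv_j\in\mathcal K_v$ and $R_v(Gv_j)=|H_v(Gv_j)|\ge1/(8\sqrt d)$ whenever $v_j\ne0$.*

*Proof.* The map $T=T_v$ is odd, and
$$\langle g,H(g)\rangle=\mathrm{av}_k\langle g,v_k\rangle\sinh\langle g,v_k\rangle\ge g^\top\Sigma g.$$
Lemma A.1 therefore proves everything except regularity.

We claim that $\|\nabla H\|_{\rm op}\le C_B/d$ on $\mathcal K_v$. Fix a unit vector $b$ and $g\in\mathcal K_v$. For $k\ge d$, regularity with $r=1$ bounds the $k$-th largest value of $\langle b,v_j\rangle^2$ by $3B\log(en/k)/d$. Likewise, it bounds the $k$-th largest value of $\langle g,v_j\rangle^2$ by $12B\log(en/k)$.

Consider $b^\top\nabla H(g)b=\mathrm{av}_j\langle b,v_j\rangle^2e^{\langle g,v_j\rangle}$. The indices among the top $d$ in either ordering contribute at most $e^sB\,\Gamma(1,2d)/(nd)=d^{o(1)}/n\le1/d$. By Cauchy–Schwarz, the others contribute at most
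$$\frac{3B}d\Big(\mathrm{av}_k\log^2(en/k)\Big)^{1/2}\Big(\mathrm{av}_k\,e^{2\sqrt{12B\log(en/k)}}\Big)^{1/2}\le\frac{C_B}d.$$
This proves the claim.

It follows that $T$ is $C_1/\sqrt d$-Lipschitz on the symmetric set $\{g\in\mathcal K_v:|H(g)|\ge1/(8\sqrt d)\}$, with $C_1$ depending only on $B$. Extend it by Kirszbraun's theorem and take the odd part, obtaining a map $\bar T$. W.h.p., $v_j'=\bar T(Gv_j)$ for all $j$.

For $U\in\mathbb R^{r\times d}$ with $\|U\|_{\rm op}\le1$, the function $f_U=\sqrt d\,|U\bar T|/C_1$ is 1-Lipschitz. Oddness and the Poincaré inequality give $\mathbb Ef_U(Gv_j)^2\le r$. For each $r$, apply Lemma D.2 to a $1/2$-net of these matrices in operator norm, of size at most $5^{rd}$. Passing from the net to all $U$ costs a factor $4$. ∎

**Proof of Theorem 2.** Fix a balanced $C$-regular configuration $v^0$, which exists by Lemma D.1. Let $v^l$ be its trajectory. W.h.p., the conclusions of Lemma D.3 and the bound $\|G_l\|_{\rm op}\le3\sqrt d$ hold at all layers.

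Obtain $X/\sqrt d$ from $v^0$ by replacing the zero vector, if present, by any unit vector. Let $\tilde v^l$ be the trajectory of $X^i(\Delta)/\sqrt d$, where $\Delta=0$ is allowed.

*Counting captured tokens.* We claim that w.h.p., simultaneously for all $i$, $\Delta$ and $l<L$, all but at most $d$ indices $j$ satisfy
$$\max_k|\langle G_{l+1}v_j^l,\tilde v_k^l\rangle|\le s.\tag{D.1}$$

Moving every token by at most $\delta$ changes each score by at most $12\sqrt d\,\delta$, and each softmax average by at most $49\sqrt d\,\delta$. The rescaled normalization is $d$-Lipschitz. Hence each layer is $d^2$-Lipschitz in the maximum token norm.

Take all positions $i$ and a $d^{-2L}$-net of the values of $\Delta/\sqrt d$. This gives at most $e^{Cd\log d}$ trajectories. They approximate every trajectory to accuracy $d^{-2}$ at all layers $l<L$.

Condition on $G_1,\dots,G_l$. Each net trajectory defines a 1-Lipschitz function $f(g)=\frac12\max_k|\langle g,\tilde v_k^l\rangle|$, whose Gaussian mean is at most $\sqrt{2\log(2n)}$. Apply Lemma D.2 with $r=\lceil\log d\rceil$ and $|S|=d$. Since $\Gamma(r,d)\le Cd\log d$, fewer than $d$ indices satisfy $f(G_{l+1}v_j^l)>C'\sqrt{\log d}$. The net approximation changes the scores in (D.1) by $o(1)$, which proves the claim.

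*The remaining tokens.* Fix $i$ and $\Delta$. Let $E_0$ consist of $i$ and the position of the zero vector, if present. Form $E_{l+1}$ by adding to $E_l$ the indices that violate (D.1). Then $|E_l|\le ld+2$.

Put $e_l=\max_{j\notin E_l}|\tilde v_j^l-v_j^l|$, so that $e_0=0$. Suppose $e_l\le d^{-1/2}$, and let $j\notin E_{l+1}$. Its modified scores are at most $s+6$ in absolute value. For $k\notin E_l$, its original and modified exponential weights differ by at most $Ce^s\sqrt d\,e_l$.

Let $h_j=H_{\tilde v^l}(G_{l+1}\tilde v_j^l)-H_{v^l}(G_{l+1}v_j^l)$. Separate the keys in $E_l$, the change in the other values, and the change in their weights. Using (A.1) for the last part, we get
$$|h_j|\le Ce^s\Big(\frac{|E_l|}n+e_l+\sqrt{\lambda(v^l)}\,\sqrt d\,e_l\Big).$$
By (A.5) and Lemma D.3,
$$e_{l+1}\le Ce^s\sqrt d\,\big(|E_l|/n+e_l\big).\tag{D.2}$$
Induction gives $e_l\le d^{(l+1)/2+o(1)}/n$. For $l<L$ this is at most $d^{-1/2}$, as the induction requires.

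The root mean square distance from $\tilde v^L$ to $v^L$ is thus at most $e_L+2\sqrt{|E_L|/n}\le d^{o(1)}\Psi_L$. This holds for $X$ and for all its modifications. Since $v^L$ has root mean square norm $1-o(1)$, the triangle inequality finishes the proof. ∎

## E Proofs for independent tokens

Both parts compare the context with an auxiliary one. The first resamples its mean, and the second symmetrizes it.

**Proof of Theorem 3(i).** By Theorem 1, we may assume $L\ge2$ and $n\ge d$. Let $g_0,\dots,g_n$ be independent standard Gaussian vectors, and set
$$y=\frac{g_0}{\sqrt n}-\frac1n\sum_{j=1}^ng_j.$$
The vectors $g_j+y$, $j\in[n]$, are again independent standard Gaussians, because we have only resampled their mean. We may therefore take
$$u_j=\frac{g_j+y}{|g_j+y|},\qquad v_j^0=\frac{g_j}{|g_j|},\qquad\zeta=\frac{g_0}{|g_0|}.$$

As before, $\tilde v^0$ is $u$ with $u_i$ replaced by $z=u_i+(\xi+\zeta)/2$. The reference trajectory $v^l$ now starts from $v^0$, which is independent of $\zeta$.

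W.h.p., $|y|\le2\sqrt{d/n}$, $\langle\zeta,y\rangle=(1+o(1))\sqrt{d/n}$, and $\lambda(v^0)\le C/d$. Also $|g_j+y|=(1+o(1))\sqrt d$ and $\langle\zeta,v_j^0\rangle=o(1)$ for all $j$. From
$$u_j-v_j^0=\frac{y-(|g_j+y|-|g_j|)v_j^0}{|g_j+y|},$$
we get $|D_j^0|\le5/\sqrt n$ and $\langle\zeta,D_j^0\rangle\ge1/(2\sqrt n)$ for $j\ne i$. Since $|D_i^0|\le2$, layer $0$ is coherent and $a_0\ge1/(3\sqrt n)$.

Use the planting of Appendix C conditionally on $g_0,\dots,g_n$, with rule 2 and $b_0$ omitted. Events (E1)–(E5), and Lemmas C.1, C.3 and C.4, hold with the same proofs. The first bound in (E3) also holds for the trajectory of $u$, which is independent of $\xi$ under $P$. Hence (C.2) remains valid.

Suppose that none of $\tilde v^0,\dots,\tilde v^{L-1}$ is polarized. Applying (E5) and Lemma C.4 for $l=0,\dots,L-2$ gives
$$d^{(L-2)/2}/\sqrt n\lesssim a_{L-2}\lesssim1/d.$$
For small $\varepsilon$, this contradicts $n\le d^{L-\gamma}$. So some layer is polarized, and $\mathcal S_L(X)\ge1/20$ w.h.p. under $Q$. Lemma B.1(a) transfers this event to $P$. ∎

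**Proof of Theorem 3(ii).** Write $u_j=\sigma_jy_j$, with independent uniform unit vectors $y_j$ and independent uniform signs $\sigma_j$. Let $v^l$ be the trajectory of the $2n$ tokens $(y_1,\dots,y_n,-y_1,\dots,-y_n)$. It is independent of the signs. By Lemmas D.1 and D.3, it is w.h.p. balanced and regular at all layers.

Put $\hat v_j^l=\sigma_jv_j^l$ for $j\le n$. Then $\hat v^0=u$, $\lambda(\hat v^l)=\lambda(v^l)$, and $\hat v_j^{l+1}=T_{v^l}(G_{l+1}\hat v_j^l)$. Moreover,
$$H_{\hat v^l}(g)-H_{v^l}(g)=\frac1n\sum_{k=1}^n\sigma_k\cosh\langle g,v_k^l\rangle\,v_k^l.$$
At each of the $2n$ points $g=G_{l+1}v_j^l$, the norm of this sum has mean at most $e^s/\sqrt n$ over the signs. Flipping one sign changes it by at most $2e^s/n$. By the bounded differences inequality, all these norms are at most $se^s/\sqrt n$ w.h.p.

Now run the proof of Theorem 2, comparing $\tilde v^l$ with $\hat v^l$. The count (D.1) applies, since the queries $\hat v_j^l$ belong to the regular configuration $v^l$. The only new term in $h_j$ is the difference just bounded. Thus (D.2) becomes
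$$e_{l+1}\le d^{1/2+o(1)}\big(|E_l|/n+e_l+n^{-1/2}\big).$$
Induction gives $e_l\le d^{l/2+o(1)}/\sqrt n$, which is at most $d^{-1/2}$ for $l<L$. As before,
$$\mathcal S_L(X)\le C\Big(d^{L/2+o(1)}/\sqrt n+\sqrt{d/n}\Big)\le d^{L/2+o(1)}/\sqrt n.\qquad∎$$
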